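# Size versus Subdeterminants in Extended Formulations of the Clique Problem with Multiple-Choice Constraints on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complete linear descriptions for the clique problem with multiple-choice constraints (CPMC) have been obtained from total unimodularity and from the perfectness of the compatibility graph. We show that the second mechanism cannot be reduced to the first at polynomial cost. This remains true if auxiliary variables, real right-hand sides, arbitrary affine projections and almost exponential subdeterminants are allowed. For every fixed $\varepsilon\in(0,1)$, we give explicit instances with $M$ nodes, a perfect compatibility graph and at most $M$ facets with the following property. Every exact extended formulation whose constraint matrix is integral with subdeterminants at most $2^{M^{1-\varepsilon}}$ has $2^{\Omega(M^{\varepsilon/18})}$ inequalities. A special case of our bound is that the pyramid over the Birkhoff polytope of order $n$ needs totally unimodular formulations of size $2^{\Omega(n^{1/9})}$. For cycle-free dependency graphs, the same restriction on the subdeterminants forces size $M^{\Omega(\log M/\log\log M)}$ in the worst case, while totally unimodular formulations of size $M^{O(\log M)}$ always exist.

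**Keywords:** Clique Problem, Multiple-Choice Constraints, Perfect Graph, Extended Formulation, Total Unimodularity, Subdeterminants

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C10 - 05B35

## 1 Introduction

An instance of the clique problem with multiple-choice constraints (CPMC) is a graph whose nodes are partitioned into stable sets, and a solution is a clique that meets each of these sets. The sets represent decisions, their nodes represent alternatives, and the edges record which alternatives can be combined. The problem usually occurs inside a larger model, for example in timetabling. This makes linear descriptions of the convex hull of its solutions valuable.

Two approaches have produced such descriptions. [BGMS18] gives totally unimodular formulations of polynomial size under staircase compatibility. [BGM20] treats instances with a cycle-free dependency graph, called (CPMCF), and derives their convex hull from the perfectness of the compatibility graph. Series-parallel dependency graphs are studied in [BGM+23], and compact extended formulations for bounded treewidth are given in [KK15]. It is natural to ask whether the two approaches really differ. Total unimodularity often appears only after a change of variables or after lifting to a network. Every compact description that comes from a perfect graph might therefore be the projection of a small totally unimodular system, or at least of a small system with moderate subdeterminants.

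General lower bounds for extended formulations, such as those in [FMP+15] and [Rot17], cannot decide this, because the polytopes in question have few facets. The closest earlier work is [FP15]. It proves that uncapacitated flow formulations of the Birkhoff polytope have exponential size, and it asks for lower bounds in the capacitated case. For dynamic programs on trees, [HY16] and [KPR22] prove lower bounds for monotone algebraic branching programs, which are the algebraic counterpart of uncapacitated flows. Totally unimodular systems are much more expressive. They include capacitated flows, difference constraints and combinations of the two. We know of no published superpolynomial lower bound for such formulations of a 0/1-polytope with a compact description.

In this paper, we prove such bounds for all integral constraint matrices with subdeterminants up to $2^{M^{1-\varepsilon}}$, where $M$ is the number of nodes and $\varepsilon\in(0,1)$ is fixed. No assumption is made on the right-hand side or on the affine projection. Our main result is a bound of $2^{\Omega(M^{\varepsilon/18})}$ for instances with a perfect compatibility graph. They consist of independent assignment problems, each of which may be cancelled as a whole. For (CPMCF), we obtain a quasi-polynomial worst-case bound, which is tight up to a factor of order $\log\log M$ in the exponent. Both families have descriptions with $M$ inequalities and subdeterminants $2^{O(M)}$, so the permitted range of subdeterminants is close to the largest possible.

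Arbitrary projections are the main difficulty, as they can distribute each original variable over many auxiliary variables with tiny coefficients. For the assignment instances, we deal with this through Seymour's decomposition theorem and a multi-scale argument for difference constraints. For forests, we repeatedly halve the number of auxiliary variables that represent a given decision.

Section 2 defines the formulations and instances and states the results. Section 3 reduces bounded subdeterminants to total unimodularity. The bound for perfect compatibility graphs is proved in Section 4, and the bound for (CPMCF) in Section 5. Section 6 contains our conclusions.

## 2 Problem Definition and Main Results

We begin with the problem and the class of formulations under study.

**Definition 2.1.** *(CPMC, Dependency Graph)* An instance $\mathcal I$ consists of a *compatibility graph* $G=(V,E)$ and a partition of $V$ into stable sets $V_1,\dots,V_m$. A *solution* is a clique of size $m$, and $P(\mathcal I)$ is the convex hull of the incidence vectors $\chi_\sigma$ of the solutions $\sigma$. The *dependency graph* joins $V_i$ and $V_j$, $i\ne j$, if some node of $V_i$ is incompatible with, i.e. non-adjacent to, some node of $V_j$. We write $M=|V|$.

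**Definition 2.2.** *($\Delta$-Bounded Formulation)* A *formulation* of a polytope $P$ consists of a polyhedron
$$Q=\{z\mid Az\le b,\ A'z=b'\}$$
with integral matrices $A,A'$ and real vectors $b,b'$, together with a real affine map $\pi$ such that $\pi(Q)=P$. Its *size* is the number of inequalities. It is *$\Delta$-bounded* if all subdeterminants of $\binom{A}{A'}$ have absolute value at most $\Delta$. For $\Delta=1$, it is *totally unimodular*.

Our instances are built with the following operation.

**Definition 2.3.** *(Cancellable Copies)* Let $\mathcal I$ have a connected dependency graph. Add a node $o_i$ to each $V_i$. It is incompatible with the original nodes of all subsets adjacent to $V_i$ in the dependency graph, and compatible with all other nodes outside $V_i$. The instance $\mathcal I[k]$ consists of $k$ disjoint copies of the result, where nodes of different copies are compatible.

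In each copy, a solution selects either a solution of $\mathcal I$ or all the nodes $o_i$.

**Definition 2.4.** *(Assignment and Labelling Instances)* Let $n\ge2$.

1. The instance $\mathcal A_n$ has a set $R$ of $n$ *rows* and a disjoint set $C$ of $n$ *columns*. Its subsets are $\{r\}\times C$ for $r\in R$. Two nodes are compatible if they differ in both components.
2. For a tree $T$, the instance $\mathcal B(T,n)$ has a subset $V_u=\{u\}\times\{1,\dots,n\}$ of *labels* for each vertex $u$. For each edge $e=\{u,u'\}$, it has the subset $V_e$ of all *pairs* $\{(u,a),(u',b)\}$. If $u\in e$, a label in $V_u$ is incompatible with the pairs in $V_e$ that do not contain it. All other nodes from different subsets are compatible.

The solutions of $\mathcal A_n$ are the bijections $R\to C$, and those of $\mathcal B(T,n)$ correspond to the labellings of the vertices of $T$.

**Lemma 2.5.** *The compatibility graph of $\mathcal A_n[k]$ is perfect, and the dependency graph of $\mathcal B(T,n)[k]$ is a forest. Both polytopes have $2^{O(M)}$-bounded formulations of size $M$.*

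*Proof.* The compatibility graph of $\mathcal A_n[1]$ is the disjoint union of $K_n$ and the complement of the line graph of $K_{n,n}$. Both graphs are perfect, and disjoint unions and joins preserve perfectness. The dependency graph of $\mathcal B(T,n)[k]$ consists of $k$ subdivisions of $T$.

In each copy, impose $x\ge0$, the multiple-choice equations and $x_{o_i}=x_{o_1}$ for all $i$. For $\mathcal A_n$, require that each column sums to $1-x_{o_1}$. This description is complete by Birkhoff's theorem. For $\mathcal B(T,n)$, require
$$x_{(u,a)}=\sum_{p\in V_e:\ (u,a)\in p}x_p\qquad(u\in e,\ 1\le a\le n).\tag{1}$$
This description is complete because labels can be sampled successively along the tree with the prescribed pair distributions. Both systems have $O(M)$ non-zero entries, all equal to $\pm1$, so Hadamard's inequality bounds the subdeterminants by $2^{O(M)}$. □

We can now state the two lower bounds.

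**Theorem 2.6.** *There is an absolute constant $c_0>0$ such that every $\Delta$-bounded formulation of $P(\mathcal A_n[k])$ with $\Delta<2^k$ has size at least $2^{c_0n^{1/9}}$.*

For $k=1$, the polytope is the pyramid over the Birkhoff polytope. Compact formulations are preserved under disjunction [Bal98]. Theorem 2.6 shows that compact totally unimodular formulations are not, even if one of the two alternatives is a single point.

**Theorem 2.7.** *Let $h\ge1$, $g\ge2$ and $K\ge4$ be integers with $g^h<2^K$. Let $T$ be the complete $12K^2$-ary tree of height $h$, let $|T|$ be its number of vertices, and let $n\ge(12Kg)^3|T|$. Then every $\Delta$-bounded formulation of $P(\mathcal B(T,n)[k])$ with $\Delta<2^k$ has size greater than $g^h$.*

**Corollary 2.8.** *Fix $\varepsilon\in(0,1)$. There are infinite families of instances, with at most $M$ facets each, for which every $2^{M^{1-\varepsilon}}$-bounded formulation has size*

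1. *$2^{\Omega(M^{\varepsilon/18})}$, where the compatibility graphs are perfect;*
2. *$M^{\Omega(\log M/\log\log M)}$, where the dependency graphs are forests.*

*Proof.* Let $M_1$ be the number of nodes of $\mathcal I[1]$, and put $k=\lfloor M_1^{1/\varepsilon-1}\rfloor+1$. Then $M=kM_1$ satisfies $M^{1-\varepsilon}<k$ and $M=\Theta(M_1^{1/\varepsilon})$. The first claim follows from $M_1=n^2+n$. For the second, take $g=h^h$, $K=h^3$ and $n$ minimal. Then $\log M=\Theta(h\log h)$ and $\log(g^h)=h^2\log h$. □

A face inherits a $\Delta$-bounded formulation by turning inequalities into equations. The first bound therefore also holds for the clique polytopes of these perfect graphs. The second is almost matched by the usual network of a dynamic program.

**Proposition 2.9.** *If the dependency graph has pathwidth $p$, then $P(\mathcal I)$ has a totally unimodular formulation of size at most $M^{p+1}$. For forests, $p\le\log_2M$.*

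*Proof.* By [Kin92], pathwidth at most $p$ means that the subsets can be ordered so that, for every $t$, at most $p$ of the first $t$ subsets have a neighbour among the later ones. The nodes in layer $t$ of a network store one choice from each of these subsets. An arc to layer $t+1$ selects a node of $V_{t+1}$ that is compatible with the stored choices. There are at most $M^{p+1}$ arcs, and the unit flows from layer $0$ to layer $m$ project onto $P(\mathcal I)$. In a forest, list the components consecutively, start each with a centroid and recurse. □

**Corollary 2.10.** *For the instances whose dependency graphs lie in a given minor-closed class, the following are equivalent:*

1. *The class has bounded pathwidth.*
2. *There are totally unimodular formulations of polynomial size.*
3. *For some $\varepsilon\in(0,1)$, there are $2^{M^{1-\varepsilon}}$-bounded formulations of polynomial size.*

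*Proof.* A minor-closed class of unbounded pathwidth contains all forests [RS83]. Now apply Proposition 2.9 and Corollary 2.8. □

## 3 From Bounded Subdeterminants to Regular Spaces

A subspace $L\subseteq\mathbb R^J$ is *regular* if it is the kernel of a totally unimodular matrix. We call the members of $J$ *elements*. The following facts are standard, see [Sch86, Chapter 19].

- **(R1)** Every non-zero vector of minimal support in $L$ is a multiple of a $\{0,\pm1\}$-vector, which we call a *circuit*. Every non-negative vector in $L$ is a non-negative combination of non-negative circuits.
- **(R2)** Every integral $y\in L$ is a sum of two integral vectors in $L$ that both lie between $\lfloor y/2\rfloor$ and $\lceil y/2\rceil$.
- **(R3)** Regularity is preserved by projecting out a coordinate, by forcing a coordinate to zero and removing it, and by negating or duplicating a column of a matrix with kernel $L$.

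Both lower bounds will be proved for the following object.

**Definition 3.1.** *(Model)* A *model* of $\mathcal I$ of size $|J|$ consists of a regular space $L\subseteq\mathbb R^J$ and a matrix $\Phi\in\mathbb R_{\ge0}^{V\times J}$ with two properties. First, $\Phi L$ lies in the linear span of $P(\mathcal I)$. Second, for each solution $\sigma$ there is $y_\sigma\in L\cap\{0,1\}^J$ such that $\Phi y_\sigma$ is a positive multiple of $\chi_\sigma$.

The next lemma eliminates both the right-hand side and the subdeterminants. It makes the projection non-negative by Farkas' lemma, as [FP15, Lemma 2] does for flows.

**Lemma 3.2.** *If $P(\mathcal I[k])$ has a $\Delta$-bounded formulation of size $N$ with $\Delta<2^k$, then $\mathcal I$ has a model of size at most $N$.*

*Proof.* Project out the coordinates $o_i$. The polytope becomes $\operatorname{conv}(\{0\}\cup P(\mathcal I))^k$. Choose $z_0\in Q$ with $\pi(z_0)=0$ and write $\pi(z_0+d)=Bd$. The cone $\mathcal K$ of feasible directions at $z_0$ satisfies $B\mathcal K=\operatorname{cone}(P(\mathcal I))^k$.

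Let $\hat A=\binom A{A'}$. Let $J^=$ be the set of its rows that vanish on $\mathcal K$, and let $J^+$ consist of the other rows that are tight at $z_0$. The span of $\mathcal K$ is the kernel of $\hat A_{J^=}$. Since $B$ is non-negative on $\mathcal K$, Farkas' lemma gives a matrix $\Phi\ge0$ with
$$Bd=\Phi\cdot(-\hat A_{J^+}d)\qquad(d\in\operatorname{span}\mathcal K).$$

Partition the rows of $\hat A$ into blocks $J_0,\dots,J_{k+1}$.

- For $1\le i\le k$, the block $J_i$ contains those $j\in J^+$ whose column of $\Phi$ is non-zero and supported in copy $i$.
- The block $J_{k+1}$ contains $J^=$ and those $j\in J^+$ whose column meets several copies.
- The block $J_0$ contains the rest.

Let $\hat L$ be the column space of $\hat A$, and put
$$L_i=\{w|_{J_i}\mid w\in\hat L,\ w=0\text{ on }J_{i+1}\cup\dots\cup J_{k+1}\}.$$

We claim that $L_i$ is regular for some $1\le i\le k$. A maximal independent set of columns of $\hat A$ generates a sublattice of finite index in the lattice of integral vectors of $\hat L$. Hence all maximal minors of a basis of this lattice are at most $\Delta$ in absolute value. Build such a basis by successively extending bases of the sublattices supported on $J_0\cup\dots\cup J_i$. It is block triangular, and its $i$-th diagonal block is an integral matrix whose columns form a basis of $L_i$. A product of maximal minors of the diagonal blocks is a maximal minor of the whole matrix. As $\Delta<2^k$, one of the blocks $1,\dots,k$ has all maximal minors in $\{0,\pm1\}$. Its column space $L_i$ is regular.

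Let $\Phi_i$ be the submatrix of $\Phi$ belonging to copy $i$ and to $J_i$. If $w=-\hat Ad$ vanishes on the blocks after $J_i$, then $d\in\operatorname{span}\mathcal K$, and $\Phi_iw|_{J_i}$ is the $i$-th component of $Bd$. Thus $\Phi_iL_i\subseteq\operatorname{span}P(\mathcal I)$.

Given a solution $\sigma$, choose $d\in\mathcal K$ such that $Bd$ equals $\chi_\sigma$ in copy $i$ and zero elsewhere. By non-negativity, $w=-\hat Ad$ vanishes on the blocks after $J_i$. By (R1), there is a $0/1$-vector $y_\sigma\in L_i$ whose image $\Phi_iy_\sigma$ is non-zero and supported in $\sigma$. A vector in $\operatorname{span}P(\mathcal I)$ has the same sum on all subsets of the partition, so this image is a positive multiple of $\chi_\sigma$. □

## 4 The Bound for Perfect Compatibility Graphs

In this section, we prove Theorem 2.6. Fix an integer $K\ge4$, and put
$$\theta=2^{-K},\qquad n_0=10^{18}K^9.$$
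Rows and columns are jointly called *lines*. The *density* of a set $\Sigma$ of bijections between $n$ rows and $n$ columns is $|\Sigma|/n!$. We use a relaxation of models that is suited to induction.

**Definition 4.1.** *(System)* A *system* of order $n$ and size $N=|J|$ consists of a regular space $L\subseteq\mathbb R^J$, vectors $\varphi_v\in\mathbb R^J_{\ge0}$ for the $2n$ lines $v$, a set $\Sigma$ of bijections, and vectors $y_\sigma\in L\cap\{0,1\}^J$ for $\sigma\in\Sigma$. We say that $\sigma$ *uses* $j$ if $y_\sigma(j)=1$. The following conditions must hold.

- **(S1)** For $w\in L$, the value $\lambda(w)=\varphi_v\cdot w$ does not depend on the line $v$. Moreover, $\lambda(y_\sigma)>0$ for all $\sigma\in\Sigma$.
- **(S2)** If $\sigma$ uses $j$, then $\varphi_r(j)=\varphi_{\sigma(r)}(j)$ for all rows $r$.
- **(S3)** For each $j$, at most $K$ rows $r$ have $\varphi_r(j)>0$.

By (R1), we may always assume that each $y_\sigma$ is a circuit. Our goal is the following estimate.

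**Proposition 4.2.** *In a system of size $N\ge1$ and order $n\ge n_0+K\log_2N$, the density of $\Sigma$ is at most $N^7\theta$.*

We first treat the circulations of a digraph, then its tensions (potential differences), and finally all regular spaces.

### 4.1 Circulation Spaces

The two lemmas in this subsection adapt the counting argument of [JS82] and [FP15, Theorem 6].

**Lemma 4.3.** *Consider a system of order $n>3K$ and a set $\Sigma'\subseteq\Sigma$ of density at least $\theta$. For $\sigma\in\Sigma'$, let $w_\sigma\le y_\sigma$ be $0/1$-vectors whose pairwise differences lie in $L$. Then there are a set $I$ of rows and a set $I'$ of columns, with $|I|=|I'|\le K$, such that every $\sigma\in\Sigma'$ satisfies $\sigma(I)=I'$ and $\varphi_v\cdot w_\sigma$ has a common value $\gamma_\sigma$ for all lines $v\notin I\cup I'$.*

*Proof.* Fix $\sigma_0\in\Sigma'$ and put $a_v=\varphi_v\cdot w_{\sigma_0}$. By (S1), the difference $\varphi_v\cdot w_\sigma-a_v$ does not depend on $v$. By (S2), we get $a_r=a_{\sigma(r)}$ for all rows $r$ and all $\sigma\in\Sigma'$.

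Consequently, all $\sigma\in\Sigma'$ map a given union $U$ of level sets of $(a_r)_{r\in R}$ onto the same set of columns. This gives $\binom n{|U|}\le2^K$, so $|U|\le K$ or $|U|\ge n-K$. If all level sets had at most $K$ rows, some union would have between $K+1$ and $2K$ rows, which is impossible. Hence one level set has at least $n-K$ rows. Let $I$ be its complement and $I'=\sigma_0(I)$. □

**Lemma 4.4.** *If $n>3K$ and $L$ is the circulation space of a digraph, then the density of $\Sigma$ is at most $N^2\theta$.*

*Proof.* Each $y_\sigma$ is a directed cycle. At most $N$ nodes lie on cycles. For each pair of them, consider the class of all $\sigma$ whose cycle contains both. If the claim fails, some $\sigma$ belongs only to classes of density at least $\theta$.

Two paths with the same ends differ by a circulation. By Lemma 4.3, for each subpath $w$ of $y_\sigma$ the values $\varphi_r\cdot w$ agree on all but at most $K$ rows. For the empty path, the common value is zero. Appending an arc changes at most $K$ rows by (S3), so the common value remains zero. After one turn around the cycle, we obtain $\lambda(y_\sigma)=0$, contrary to (S1). □

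### 4.2 Tension Spaces

A cut has no cyclic order along which the preceding argument could run. We will instead follow the vectors $\varphi_v$, which now are flows. Along the flow of a row, few columns occur over short distances, whereas all columns occur about equally often over long distances. We will show that the transition between the two regimes cannot take place at any scale.

We need two known tools. The first is a consequence of the inequality
$$\operatorname{per}F\le \frac{n!}{n^{n/2}}\prod_r\|F_r\|_2$$
from [CLL06], valid for every $n\times n$ matrix $F$ with rows $F_r$.

**Lemma 4.5.** *Let $p$ be the average of the permutation matrices in a set of density at least $\theta$, and let $\bar p=(1/n,\dots,1/n)$. Then the rows of $p$ satisfy $\sum_r\|p_r-\bar p\|_1^2\le4K$, and so do its columns.*

*Proof.* Apply the inequality to $F_{rc}=\sqrt{p_{rc}}$. Keep only the terms of the permanent that belong to the given set, and use the inequality of arithmetic and geometric means. This yields
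$$\theta\,n!\,\exp\Big(\tfrac12\sum_{r,c}p_{rc}\ln p_{rc}\Big)\le n!\,n^{-n/2}.$$
Hence $\sum_{r,c}p_{rc}\ln(np_{rc})\le2K\ln2$. Pinsker's inequality completes the proof. □

The second tool is the ball-growing argument of [Awe85] and [LS93].

**Lemma 4.6.** *A graph with fewer than $2^q$ edges has a family of node sets, called clusters, such that every edge lies in a cluster, every node lies in at most $q$ clusters, and every cluster lies within distance $q$ of a centre node.*

*Proof.* Choose a non-isolated node, and let $e_t$ count the edges inside the ball of radius $t$ around it. The least $t\ge1$ with $e_{t+1}\le2e_t$ is at most $q$. Make this ball a cluster, delete its nodes, and continue until no edge is left. The resulting clusters are disjoint and contain at least half of the edges. Repeat with the uncovered edges. At most $q$ rounds are needed. □

**Lemma 4.7.** *If $n\ge n_0$, $N\le2^K$ and $L$ is the tension space of a digraph, then the density of $\Sigma$ is at most $N\theta$.*

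*Proof.* Suppose that the density is larger. Let $\Sigma_j$ be the set of bijections that use the arc $j$. As long as some non-empty $\Sigma_j$ has density below $\theta$, remove it from $\Sigma$. Then contract all unused arcs and discard isolated nodes. Now $\Sigma\ne\emptyset$, and $|\Sigma_j|\ge\theta n!$ holds for all arcs $j$. Put $\eta=1/(1000K)$.

*Step 1: Potentials.* Let $p(j)$ be the average permutation matrix of $\Sigma_j$. For a line $v$, let $p_v(j)\in\mathbb R^n$ be the corresponding row or column, and put $d_v(j)=p_v(j)-\bar p$. Lemma 4.5 gives
$$\sum_r\|d_r(j)\|_1^2\le4K,\qquad\sum_c\|d_c(j)\|_1^2\le4K.\tag{2}$$
If $\varphi_v(j)>0$, then $p_v(j)$ has at most $K$ non-zero entries by (S2) and (S3). Thus
$$\varphi_v(j)>0\ \Longrightarrow\ \|d_v(j)\|_1\ge1.\tag{3}$$

Subdivide each arc $j$ into $|\Sigma_j|$ *steps*. Each coordinate of the map $j\mapsto|\Sigma_j|\,d_v(j)$ is a linear combination of the tensions $y_\sigma$. Hence there is an $\mathbb R^n$-valued function $f_v$ on the nodes of the subdivision that changes by $d_v(j)$ along each step of $j$.

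*Step 2: Cycles.* Fix a line $v_0$. By (S1), each $\varphi_v-\varphi_{v_0}$ is orthogonal to all tensions and is therefore a circulation. Put $\varphi_v$ on the arcs and $\varphi_{v_0}$ on reversed copies of the arcs. Decompose this non-negative circulation into directed cycles with positive weights, each using at most $2N$ arcs.

A *position* of $v$ is one of these cycles together with a step on it. It has the weight of its cycle, and it is *forward* or *backward* according to the direction of traversal. For each line, the forward positions have total weight $\sum_\sigma\lambda(y_\sigma)$, and so do the backward positions. Scale all $\varphi_v$ by a common factor so that this total is $1$.

For a forward position $x$ of $v$, let $\rho(x)$ be the least $s\ge1$ such that the $s$ consecutive steps starting with $x$ change $f_v$ by at most $\eta s$ in the $1$-norm. These positions form the *segment* of $x$. A full turn does not change $f_v$, so $\rho(x)$ is at most the length of the cycle, which is at most $2Nn!$. By (3), the segment extends beyond the arc on which $x$ lies. In particular, it passes through an original node of the digraph.

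*Step 3: Choice of a scale.* Choose an arc $j$, a row $r$ and a column $c$ with probability
$$\frac{|\Sigma_j|\,\varphi_r(j)\,p_{rc}(j)}n=\frac{|\Sigma_j|\,\varphi_c(j)\,p_{rc}(j)}n,$$
where equality follows from (S2). Choose a step of $j$ uniformly. On this step, choose a forward position $x$ of $r$ and a forward position $x'$ of $c$, with probabilities proportional to their weights.

This experiment is symmetric in rows and columns. Each forward position is selected with probability equal to its weight divided by $n$. Given $x$, the column $c$ has distribution $p_r(j)$.

With probability at least $1/2$, at least half of the steps of $j$ remain, counting the chosen one. In that case $\min\{\rho(x),\rho(x')\}$ lies in $[\theta n!/2,\,2Nn!]$. This range meets at most $2K+3\le3K$ intervals $[\ell,2\ell)$ with $\ell$ a power of two. After possibly exchanging rows and columns, we find such an $\ell\ge\theta n!/4$ for which the event
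$$\mathcal E=\{\ell\le\rho(x)<2\ell\ \text{ and }\ \rho(x')\ge\ell\}$$
satisfies
$$\Pr[\mathcal E]\ge\frac1{12K}.\tag{4}$$
Note that $\eta\ell\ge1$.

*Step 4: Lists of columns.* Define
$$\operatorname{dist}(u,u')=\Big(\sum_c\|f_c(u)-f_c(u')\|_1^2\Big)^{1/2}.$$
By (2), the ends of a step are at distance at most $2\sqrt K$. Join two original nodes if their distance is at most $10\ell\sqrt K$. This auxiliary graph has fewer than $2N^2\le2^{3K}$ edges, and we apply Lemma 4.6 with $q=3K$.

The *list* of an original node $u$ contains each column $c$ such that $\|f_c(u)-f_c(z)\|_1\ge\eta^2\ell$ for the centre $z$ of some cluster containing $u$. Since $\operatorname{dist}(u,z)\le30\ell K^{3/2}$, the list has at most $2700K^4/\eta^4$ members.

Consider the segments of all forward row positions $x$ with $\ell\le\rho(x)<2\ell$. Select a minimal subfamily with the same union. Among three intervals of a cycle with a common point, one lies in the union of the other two. Hence every position lies in at most two selected segments.

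For each selected segment $S$, fix an original node $u(S)$ on it. The *list* of $S$ consists of the list of $u(S)$ and all columns $c$ for which the sum of $\|d_c\|_1$ over the steps of $S$ is at least $\eta^2\ell$. By (2), the vector of these sums has $2$-norm at most $4\ell\sqrt K$, so at most $16K/\eta^4$ columns are added. Each list therefore has at most
$$\Lambda=3000K^4/\eta^4=3\cdot10^{15}K^8$$
members. Call an outcome of the experiment *listed* if $c$ belongs to the list of a selected segment that contains $x$.

*Step 5: Listed outcomes are rare.* Let $S$ be a selected segment of row $r$. The sum of $d_r$ over its forward steps equals the change of $f_r$ along $S$ plus the sum of $d_r$ over its backward steps. Adding the coordinates in the list of $S$ gives
$$\sum_{\text{forward steps of }S}\ \ \sum_{c\text{ in the list of }S}p_{rc}\ \le\ \Big(\frac\Lambda n+\eta\Big)|S|+\sum_{\text{backward steps of }S}\|d_r\|_1 .$$
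Multiply by the weight of the cycle, divide by $n$, and sum over the selected segments. The positions of each row have total weight $2$, and each is counted at most twice. Using (2) and the Cauchy–Schwarz inequality, we obtain
$$\Pr[\text{listed}]\le4\Big(\frac\Lambda n+\eta\Big)+\frac2n\sum_j\varphi_{v_0}(j)|\Sigma_j|\sum_r\|d_r(j)\|_1\le\frac{4\Lambda}n+4\eta+4\sqrt{\frac Kn}.\tag{5}$$

*Step 6: Unlisted outcomes in $\mathcal E$ are rare.* Call a column position *special* if it occurs as $x'$ in an unlisted outcome in $\mathcal E$. Let $x_1',x_2'$ be special positions on one cycle of column $c$, where $x_2'$ comes $s$ steps after $x_1'$ and $1\le s<\ell$. Let $u_1,u_2$ be the tails of their steps. As $s<\rho(x_1')$, we have
$$\|f_c(u_1)-f_c(u_2)\|_1>\eta s.$$

The nodes $u_1,u_2$ lie on selected segments $S_1,S_2$ whose lists do not contain $c$. Thus $\|f_c(u_i)-f_c(u(S_i))\|_1<\eta^2\ell$ for $i=1,2$. A walk of at most $5\ell$ steps connects $u(S_1)$ and $u(S_2)$, so these nodes are equal or lie in a common cluster. Since $c$ is in neither of their lists, their values under $f_c$ differ by less than $2\eta^2\ell$. Altogether, $\eta s<4\eta^2\ell$, that is, $s<4\eta\ell$.

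Any $\ell$ consecutive positions therefore include at most $4\eta\ell+1\le5\eta\ell$ special ones. A cycle with a special position has length at least $\ell$, so at most a fraction $10\eta$ of its positions is special. It follows that
$$\Pr[\mathcal E\text{ and not listed}]\le20\eta.\tag{6}$$

For $n\ge10^{18}K^9$, the bounds (5) and (6) add up to less than $0.04/K$. This contradicts (4). □

### 4.3 General Regular Spaces

We combine the two cases by induction along Seymour's decomposition. This strategy was used in [GTV21] to count short circuits. We recall the required facts from [Sey80]; see also [Oxl11, Chapters 6 and 13].

A *cycle* of a binary matroid is a disjoint union of its circuits. Let $\mathcal M_1$ and $\mathcal M_2$ be binary matroids on $X\cup Z$ and $Y\cup Z$, where $X,Y,Z$ are disjoint. In a 1-, 2- or 3-sum, the set $Z$ is empty, a single non-loop or a common three-element circuit, respectively, and $|X|,|Y|>|Z|$. The cycles of the sum are those subsets of $X\cup Y$ that are the symmetric difference of a cycle of $\mathcal M_1$ and a cycle of $\mathcal M_2$.

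These sums preserve regularity. Seymour's theorem states that a regular matroid is graphic, cographic, the ten-element matroid $R_{10}$, or such a sum of two regular matroids. Furthermore, a regular space is determined by its matroid up to sign changes of coordinates. We need the following consequence.

**Lemma 4.8.** *Let $L\subseteq\mathbb R^J$ be regular with $|J|>10$, and suppose that $L$ is neither a circulation space nor a tension space. Then there are a partition $J=X\cup Y$, a matrix $A$ with kernel $L$, and further columns $a_z$, $z\in Z$, such that*

1. *$|Z|\le3$ and $|Z|<|X|\le|Y|$;*
2. *the matrix $A$ extended by these columns has a regular kernel;*
3. *every circuit $y$ of $L$ satisfies $A_Xy|_X\in\{0\}\cup\{\pm a_z\mid z\in Z\}$.*

*Proof.* Write the matroid of $L$ as a sum of regular matroids $\mathcal M_1,\mathcal M_2$ with $|X|\le|Y|$. Add parallel copies of the elements of $Z$ to $\mathcal M_1$, form the sum with $\mathcal M_2$, and identify the copies with $Z$. This gives a regular matroid $\mathcal M^+$ on $J\cup Z$. All cycles of $\mathcal M_1$ and $\mathcal M_2$ are cycles of $\mathcal M^+$, no element of $Z$ is a loop, and deleting $Z$ leaves the matroid of $L$. After sign changes, a totally unimodular representation of $\mathcal M^+$ provides $A$ and the columns $a_z$.

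Let $D$ be the support of a circuit $y$. Write $D=D_1\triangle D_2$ with cycles $D_i$ of $\mathcal M_i$, so that $D_1\cap Z=D_2\cap Z$. In a 3-sum we may replace both $D_i$ by $D_i\triangle Z$. Thus we can assume that this intersection has at most one element.

If it is empty, then $D\cap X$ is a cycle and hence equals $\emptyset$ or $D$. In both cases $A_Xy|_X=0$. If it is $\{z\}$, then $a_z=Aw=Aw'$ for $\{0,\pm1\}$-vectors $w,w'$ supported in $D\cap X$ and $D\cap Y$, respectively. The non-zero vector $w-w'\in L$ is supported in $D$ and therefore equals $\pm y$. Hence $A_Xy|_X=\pm a_z$. □

*Proof of Proposition 4.2.* We use induction on $N$. The claim is trivial if $N>2^K$. If $N\le10$, then (S1) and (S3) force $\Sigma=\emptyset$. Lemmas 4.4 and 4.7 cover circulation and tension spaces. In the remaining case, apply Lemma 4.8.

Call $A_Xy_\sigma|_X$ the *type* of $\sigma$. There are at most seven types. Discard all types whose bijections have density below $\theta$. For each remaining type, Lemma 4.3 applies to the vectors $w_\sigma=y_\sigma|_X$, extended by zeros. It provides exceptional sets $I,I'$ and values $\gamma_\sigma\ge0$. We count the bijections with $\gamma_\sigma>0$ and those with $\gamma_\sigma=0$ separately.

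*Bijections of type $t$ with $\gamma_\sigma>0$.* The space $L'=\{w\in\mathbb R^X\mid A_Xw\in\mathbb Rt\}$ is regular by (R3). Fix $\sigma_0$ of type $t$. Every vector in $L'$ is a multiple of $w_{\sigma_0}$ plus a vector of $L$ supported in $X$. Hence (S1) holds on $L'$ for the lines outside $I\cup I'$, with $\lambda(w_\sigma)=\gamma_\sigma$.

Restrict the bijections to these lines, and keep one vector $w_\sigma$ for each restriction. This does not decrease the density, because each restriction has at most $|I|!$ extensions. We obtain a system of size $|X|\le N/2$ and order at least $n-K$. By induction, the density is at most $|X|^7\theta$.

*Bijections with $\gamma_\sigma=0$.* We treat all types together. For such bijections, the values $\varphi_v\cdot w_\sigma$ depend only on the type: within a type they differ by a constant, and they vanish outside $I\cup I'$. For type zero they all vanish, as $w_\sigma\in L$.

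Replace $X$ by one element $e_t$ for each non-zero type $t$ that occurs. Give it the column $t$ and the values $\varphi_v(e_t)=\varphi_v\cdot w_{\sigma_t}$, where $\sigma_t$ is one of the bijections of type $t$ under consideration. The kernel of the new matrix is regular by (R3). In $y_\sigma$, replace $w_\sigma$ by the unit vector of its type, or by zero for type zero. Substituting $w_{\sigma_t}$ for $e_t$ maps the new kernel into $L$ and preserves all values $\varphi_v\cdot w$. This proves (S1). Condition (S2) follows by summing it over $X$, and (S3) follows from $|I|\le K$.

If both $t$ and $-t$ occur, then $e_t+e_{-t}$ lies in the new kernel. By (S1) and (S3), all $\varphi_v$ vanish on these two elements, and we project them out. At most $|Z|$ new elements remain. The resulting system has order $n$ and size at most $N-|X|+|Z|\le N-|X|/4$, so induction applies.

Altogether, the density of $\Sigma$ is at most
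$$\big(7+7|X|^7+(N-|X|/4)^7\big)\theta.$$
Since $N\ge2|X|$, we have $N^7-(N-|X|/4)^7\ge N^6|X|/4\ge16|X|^7$. This completes the induction. □

*Proof of Theorem 2.6.* Every formulation has at least two inequalities, so we may assume that $n$ is large. Let $K$ be maximal with $n\ge10^{18}K^9+K^2$. Consider a formulation of size $N\le2^K$. Lemma 3.2 yields a model of $\mathcal A_n$ of size at most $N$.

For each line $v$, let $\varphi_v$ be the sum of the rows of $\Phi$ indexed by the nodes in that line. Then (S1) holds. If $\sigma$ uses $j$, then column $j$ of $\Phi$ is supported in $\sigma$, which gives (S2).

If $j$ violates (S3), then all bijections that use $j$ agree on $K$ fixed rows. Their density is at most $(n-K)!/n!\le\theta$. Remove these bijections, force coordinate $j$ to zero and delete it. We arrive at a system whose density is at least $1-N\theta$. Proposition 4.2 gives $1\le(N+N^7)\theta$. Hence $N\ge2^{(K-1)/7}$, and $K=\Theta(n^{1/9})$. □

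## 5 The Bound for Cycle-Free Dependency Graphs

We now prove Theorem 2.7. Large trees with independent labels are also the source of hardness for branching programs in [HY16] and [KPR22]. The proofs there cut a path at a suitable point, whereas ours rests on (R2).

Fix the parameters of the theorem and a model $(L,\Phi)$ of $\mathcal B(T,n)$. In this section, $\eta=1/(6K)$, and densities refer to the uniform distribution. We regard a labelling as a set of labels. An element $j$ *carries* a node $v$ if $\Phi_{vj}>0$. A non-negative vector carries $v$ if some element of its support does. The equations (1) hold on $\Phi L$, which gives the following propagation rule.

- **(P)** If a non-negative $y\in L$ carries a label at $u$, then for each edge $e\ni u$ it carries a pair in $V_e$ containing this label, and also the other label of that pair.

**Definition 5.1.** *(Witness)* Let $\Gamma$ be a set of labels, let $W\subseteq J$, and let $\sigma$ be a labelling of a subtree $S$ of $T$. A vector $y\in L\cap\{0,1\}^J$ is a *$(\Gamma,W)$-witness* of $\sigma$ if the following conditions hold.

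- **(W1)** We have $\sigma\cap\Gamma=\emptyset$, and $y$ carries the label of $\sigma$ at the root of $S$.
- **(W2)** Each label on $S$ carried by $y$ lies in $\sigma\cup\Gamma$. Each pair on $S$ carried by $y$ is contained in $\sigma$ or contained in $\Gamma$.
- **(W3)** Each element of $\operatorname{supp}y$ that carries a label of $\sigma$ lies in $W$.

The *weight* of the witness is the number of elements of $\operatorname{supp}y$ that carry the root label of $\sigma$.

By (P), a witness carries all labels of $\sigma$. It is thus also a witness for the restriction of $\sigma$ to any smaller subtree. Let $T_u$ denote the subtree formed by $u$ and its descendants.

**Proposition 5.2.** *If $T_u$ has height $h'$ and $|W|\le g^{h'}$, then for every $\Gamma$ at most half of the labellings of $T_u$ have a $(\Gamma,W)$-witness.*

The induction step needs three witnesses that share elements pairwise. To find them, let $N=gN'\le2^K$ with an integer $N'\ge1$, and let $|W|\le N$. Let $\Omega_1,\Omega_2,\Omega_3$ be the sets of labellings of three disjoint vertex sets of $T$.

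A *spread family* is a set $A\subseteq\Omega_1\times\Omega_2\times\Omega_3$ of density at least $\eta$, together with sets $W_1(\alpha),W_2(\alpha),W_3(\alpha)\subseteq W$ for $\alpha\in A$, that satisfies one further condition. For each $i$ and each $W'\subseteq W$ with $|W'|\le N'$, the set $\{\alpha_i\mid\alpha\in A,\ W_i(\alpha)\subseteq W'\}$ must have density at most $2^{-4K}$ in $\Omega_i$.

**Lemma 5.3.** *From a list of more than $8g^3/\eta$ spread families, one can choose three entries, members $\alpha^1,\alpha^2,\alpha^3$ of these respective families, and elements $j_1,j_2,j_3$ such that*
$$j_i\in W_i(\alpha^s)\quad\text{and}\quad\alpha^i_i\cap\alpha^s_i=\emptyset\qquad\text{whenever }i\ne s.$$
*Here $W_i(\alpha^s)$ refers to the family of $\alpha^s$.*

*Proof.* Consider one family. Give each $\alpha\in A$ its mass under the uniform distribution on the product. In rounds $i=1,2,3$, we distribute this mass among choices $j_i\in W_i(\alpha)$.

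In round $i$, a *context* fixes the two components of $\alpha$ other than $\alpha_i$, as well as $j_1,\dots,j_{i-1}$. In a context of mass $\mu>0$, assign as much mass as possible subject to a capacity of $\mu/N'$ per element, and discard the rest. At most $N'$ elements become saturated. Mass of $\alpha$ is discarded only if all of $W_i(\alpha)$ is saturated. By the spread condition, round $i$ loses mass at most $N^{i-1}2^{-4K}$. The total loss is at most $3\cdot4^{-K}\le\eta/2$.

We obtain a measure $\nu$ on tuples $(\alpha,j_1,j_2,j_3)$ with total mass at least $\eta/2$. In round $i$, prescribing $j_i$ reduces the mass of any union of contexts by a factor of at least $N'$. For $\{i,s,t\}=\{1,2,3\}$, the marginals therefore satisfy
$$\nu(j_1,j_2,j_3)\le N'^{-3},\qquad\nu(\alpha_i,j_s,j_t)\le N'^{-2}/|\Omega_i|.\tag{7}$$

Call a triple in $W^3$ *good* if each of its three pairs has mass at least $\eta/(12N^2)$. The other triples have total mass at most $\eta/4$. By (7), there are at least $\eta N'^3/4$ good triples.

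Summed over the list, this number exceeds $2N^3$. Hence some triple $(j_1,j_2,j_3)$ is good for three entries. Independently for $i=1,2,3$, draw $\alpha^i$ from the $i$-th of their measures, conditioned on the two elements $j_s$ with $s\ne i$. By (7), each value of $\alpha^i_i$ has probability at most $12g^2/(\eta|\Omega_i|)$. Thus one of the six disjointness conditions fails with probability at most $72g^2|T|/(\eta n)<1$. □

*Proof of Proposition 5.2.* We use induction on $h'$. For $h'=0$, the set $W$ has at most one element. By (W1)–(W3), a labelling with a witness must consist of the only label at $u$ outside $\Gamma$ that this element carries. Hence at most one labelling has a witness.

Let $h'\ge1$, $N=g^{h'}$ and $N'=g^{h'-1}$. Divide the children of $u$ into $K$ *stages*, each consisting of three *groups* of $4K$ children. A group includes all descendants of its children. Let $S_t$ consist of $u$ and all stages after the $t$-th, so that $S_0=T_u$ and $S_K=\{u\}$. Let $\Sigma_t(\Gamma)$ be the set of labellings of $S_t$ that have a $(\Gamma,W)$-witness of weight at most $N/2^t$.

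**Claim.** *For $1\le t\le K$ and every $\Gamma$, there is a set $\Gamma'$ such that the density of $\Sigma_t(\Gamma')$ is at least the density of $\Sigma_{t-1}(\Gamma)$ minus $3\eta$.*

The claim implies the proposition. Every witness has weight between $1$ and $N$, and $N<2^K$. Thus $\Sigma_K(\Gamma')$ is always empty, and $\Sigma_0(\Gamma)$ has density at most $3\eta K=1/2$.

To prove the claim, write the labellings of $S_{t-1}$ as $(\xi,\alpha)$. Here $\xi$ labels $S_t$, and $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ labels the groups of stage $t$. Let $\beta$ be the density of $\Sigma_{t-1}(\Gamma)$, and fix a witness of weight at most $N/2^{t-1}$ for each of its members. Call $\xi$ *rich* if $A_\xi=\{\alpha\mid(\xi,\alpha)\in\Sigma_{t-1}(\Gamma)\}$ has density at least $\eta$. The rich labellings have density at least $\beta-\eta$.

For rich $\xi$ and $\alpha\in A_\xi$, let $W_i(\alpha)$ contain the elements in the support of the fixed witness that carry a label of $\alpha_i$. This is a spread family. Indeed, if $W_i(\alpha)\subseteq W'$ with $|W'|\le N'$, then $\alpha_i$ has a $(\Gamma,W')$-witness on each of the $4K$ subtrees of group $i$. By induction, such $\alpha_i$ have density at most $2^{-4K}$.

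Put $q=8g^3/\eta^2$, and draw labellings $\xi_1,\dots,\xi_q$ of $S_t$ independently and uniformly. Let $\Gamma_a=\Gamma\cup\bigcup_{b\ne a}\xi_b$. Call an index $a$ *bad* if $\xi_a$ is rich, is disjoint from all other $\xi_b$, and does not belong to $\Sigma_t(\Gamma_a)$. We show that there are never more than $\eta q$ bad indices.

Suppose otherwise, and apply Lemma 5.3. After renumbering, we obtain bad indices $1,2,3$, labellings $\sigma^s=(\xi_s,\alpha^s)$ with witnesses $y^s$, and elements $j_1,j_2,j_3$. By (R2), split
$$y^1+y^2+y^3=y'+y''.$$
The left-hand side is at least $2$ on each $j_i$, so both $y'$ and $y''$ have all three elements $j_i$ in their support.

Fix $i$. Let $U$ be the set of labels that the two labellings $\sigma^s$ with $s\ne i$ have on $u$ and on group $i$. This set is disjoint from $\Gamma$ and from $\sigma^i$. By (W2), a pair on this subtree that is carried by $y'$ and meets $U$ is contained in $U$. The element $j_i$ carries a label in $U$. Applying (P) along the path to $u$, we see that $y'$ carries the root label of some $\sigma^s$ with $s\ne i$.

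As this holds for each $i$, the vector $y'$ carries at least two of the three root labels. The same is true for $y''$. Hence both carry the root label of the same $\sigma^s$.

No element that carries a label of $\xi_s$ occurs in the other two witnesses, by (W2). In particular, the elements of $y^s$ that carry its root label are divided between $y'$ and $y''$. One of the two vectors receives at least one and at most half of them. By (R1), its support contains the support of a $0/1$-vector $\tilde y\in L$ that still carries this label.

Every label or pair on $S_t$ that is carried by $\tilde y$ comes from $\xi_1$, $\xi_2$, $\xi_3$ or $\Gamma$. The elements of $\tilde y$ that carry labels of $\xi_s$ come from $y^s$ and hence lie in $W$. Thus $\tilde y$ is a $(\Gamma_s,W)$-witness of $\xi_s$ of weight at most $N/2^t$. This contradicts the badness of $s$.

By symmetry, the index $q$ is bad with probability at most $\eta$. The labelling $\xi_q$ meets another $\xi_b$ with probability at most $q|T|/n\le\eta$. Therefore $\Pr[\xi_q\in\Sigma_t(\Gamma_q)]\ge\beta-3\eta$. Since $\Gamma_q$ is independent of $\xi_q$, some value $\Gamma'$ of $\Gamma_q$ satisfies the claim. □

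*Proof of Theorem 2.7.* Take the model provided by Lemma 3.2. Every labelling $\sigma$ of $T$ has the $(\emptyset,J)$-witness $y_\sigma$. Proposition 5.2 therefore gives $|J|>g^h$. □

## 6 Conclusions

We have shown that compact descriptions of (CPMC)-polytopes that come from perfect graphs cannot in general be replaced by compact formulations with small subdeterminants. For perfect compatibility graphs, either the size or the largest subdeterminant can be forced to be exponential in a power of the number of nodes. For cycle-free dependency graphs, the worst-case price of total unimodularity is quasi-polynomial. In particular, the polytopes of [BGM20] are not all affine images of staircase polytopes [BGMS18] of polynomial size.

Two quantitative gaps remain. For the pyramid over the Birkhoff polytope, the subset network of [FP15] with one additional arc has size $O(n2^n)$, while our lower bound is $2^{\Omega(n^{1/9})}$. For forests, the two exponents differ by a factor of order $\log\log M$. Finally, both proofs use exact equations of the polytope, so they do not cover approximate formulations.
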